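# Lower Bounds for Decomposing Reverse Convex Sets with a Boundary Hyperplane Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hildebrand and Göß test the integer feasibility of a polytope minus $m$ convex sets by splitting $\mathbb R^n$ into $O((m^2d)^n)$ polyhedra, on each of which the removed region is convex. Here $d$ is the size of a Boundary Hyperplane Cover. We show that the exponent of $m$ must grow linearly with $n$, even when the cover is empty. For each fixed $n\ge5$, we construct at most $m$ pairwise disjoint polytopes, with $O(m)$ facets each, that force $\Omega(m^{\lfloor (n+1)/6\rfloor})$ pieces. This holds even if the pieces may overlap and need only cover integer points. We also show that the exponent of $d$ is at least $n-1$, and that a decomposition of any box into $O((d+1)^n m^{n+O(\sqrt{n\log n})})$ possibly half-open pieces always exists.

## 1 Introduction

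A common way to solve a non-convex integer program is to cut its domain into pieces that each see at most one non-convexity. We ask how many pieces are needed. Let $C_1,\dots,C_m\subseteq\mathbb R^n$ be full-dimensional closed convex sets and let $B$ be a box. The feasible points are

$$
\big(B\setminus(\operatorname{int}C_1\cup\dots\cup\operatorname{int}C_m)\big)\cap\mathbb Z^n. \tag{1}
$$

A *Boundary Hyperplane Cover*, introduced by Hildebrand and Göß [1], is a finite family of hyperplanes whose union contains $\partial C_i\cap\partial C_j$ for all $i\ne j$. From a cover with $d\geq 1$ hyperplanes, they obtain a decomposition with $O((m^2d)^n)$ pieces [1, Theorems 38 and 43]. Their feasibility algorithm solves one subproblem per piece.

They leave open whether the dimension can be removed from the exponents of the running time. One route they propose is to bound the coefficients of the covering hyperplanes, which bounds $d$. The factor $m^{2n}$ would remain. It comes from separating sets that are already disjoint inside a cell, so one might expect it to be avoidable. For balls it is, since $m$ pieces always suffice.

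We show that in general only the constant in its exponent can be improved.

### 1.1 Literature: Decompositions in integer programming

**Subdivisions.** Del Pia, Hildebrand, Weismantel and Zemmer [2] divide the plane into convex and concave regions to minimize cubic polynomials. The convex/concave polyhedral subdivisions of [1] extend this idea to any dimension. A concave piece is solved by listing the vertices of its integer hull [3]. Ari and Hildebrand [4] use a different kind of polyhedral cover for integer quadratic programming in fixed dimension.

**Hardness.** Herrmann [5] proves that integer quadratic programming is W[1]-hard in the number of variables, even for concave objectives. Such instances remove a single convex set from a polytope. One piece suffices for them, so the result gives no bound on the size of decompositions.

### 1.2 Literature: Convex partitions

The closest geometric work is Chazelle's quadratic lower bound for convex partitions of polyhedra in $\mathbb R^3$ [6]. Paterson and Yao [7] prove a quadratic lower bound for binary space partitions in $\mathbb R^3$. They also give an $O(m^{n-1})$ upper bound for $m$ disjoint $(n-1)$-simplices when $n\ge3$. See [8] for a survey. Our sets have many more faces than simplices, and we make no claim about simplices.

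For sets that may intersect, complexities of order $m^n$ are familiar; see [9, 10]. The standard example is a grid of crossing slabs, which disjointness rules out. In the Boolean cube, Göös [11] shows that the complement of a union of disjoint subcubes can be hard to cover by subcubes. We know of no earlier lower bound for isolating disjoint convex sets whose exponent is linear in the dimension.

### 1.3 Contributions

For fixed $n\ge5$, consider bounds of the form $O((d+1)^a m^b)$ on the number of pieces.

| | exponent $a$ | exponent $b$ |
|---|---|---|
| Upper bound of [1] | $n$ | $2n$ |
| Our upper bound (Theorem 18) | $n$ | $n+O(\sqrt{n\log n})$ |
| Our lower bounds (Proposition 7, Theorem 12) | $n-1$ | $\lfloor (n+1)/6\rfloor$ |

The main result is the lower bound on $b$, which uses disjoint polytopes and $d=0$. It implies, without any complexity assumption, that no algorithm listing such a decomposition runs in time $f(n,d)$ times a polynomial in the input size. It does not bound the running time of other algorithms. Our upper bound is an existence result that allows half-open pieces, and it improves on [1] for large $n$.

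The construction combines three classical ingredients:

- Erdős's tournaments without small dominating sets [12];
- polynomial interpolation, as in Reed–Solomon codes;
- the use of squared polynomials to expose faces, as for neighborly polytopes [13].

The upper bound combines Clarkson's random sampling method [14] with the standard greedy construction of a dominating set in a tournament.

### 1.4 Outline

Section 2 defines the decompositions and collects tools. Section 3 treats balls and the dependence on $d$. Section 4 contains the main construction, and Section 5 proves the upper bound.

## 2 Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, and $\log$ has base two. Constants in $O_n(\cdot)$ may depend on $n$. From here on, all other implied constants are absolute. Set

$$
U=\bigcup_{i}\operatorname{int}C_i,\qquad S=\mathbb R^n\setminus U,\qquad B=[-R,R]^n .
$$

A *dissection* of an $n$-simplex is a finite family of $n$-simplices with disjoint interiors whose union is that simplex.

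### 2.2 Admissible covers

We prove the lower bounds under a weak requirement that involves only integer points.

**Definition 1 (Admissible cover).** A convex set $Q\subseteq\mathbb R^n$ is *admissible* if at least one of the following holds:

(i) $\operatorname{conv}(Q\cap S\cap\mathbb Z^n)$ contains no integer point of $U$;

(ii) $\operatorname{conv}(Q\cap U\cap\mathbb Z^n)$ contains no integer point of $S$.

An *admissible cover* of $B$ is a family of admissible sets whose union contains $B\cap\mathbb Z^n$.

If $Q\cap S$ is convex, then (i) holds. If the integer points of $Q\cap U$ lie in a convex subset of $U$, then (ii) holds. Hence the subdivisions of [1, Definition 11] and the decompositions of [1, Theorems 38 and 43], restricted to $B$, are admissible covers.

### 2.3 Tools

In a tournament, $s\to s'$ means that $s$ beats $s'$. No vertex beats itself.

**Lemma 2 (Erdős [12]).** For $k\ge2$ and $\nu=8^k$, there is a tournament on $[\nu]$ such that, for every set $Z$ of at most $k-1$ vertices, some vertex beats all of $Z$.

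*Proof.* Orient the edges independently and uniformly. The probability that some $(k-1)$-set fails is at most
$$
\nu^{k}(1-2^{-(k-1)})^{\nu/2}\le\exp(k^2\ln8-4^k)<1. \qquad\square
$$

**Lemma 3 ($\varepsilon$-net theorem [15, 16]).** Let $\mathcal X$ be a family of subsets of a finite set $I$. Suppose $\mathcal X$ has at most $\Pi$ distinct intersections with any set of at most $2p$ elements, and $p\ge8/\varepsilon$. Draw $p$ independent uniform elements of $I$. The probability that they all avoid some $X\in\mathcal X$ with $|X|>\varepsilon|I|$ is at most $2\Pi\,2^{-\varepsilon p/2}$.

**Lemma 4 ([1, Lemma 33]).** Let $P$ be convex, and let $D,D'\subseteq P$ be closed convex sets with a common interior point. If $\partial D\cap\partial D'\subseteq\partial P$, then $D\cup D'$ is convex.

### 2.4 Hyperplane arrangements

A list of $p$ affine functions on $\mathbb R^n$ has at most

$$
\sum_{l\le n}2^l\binom pl\le(2p+1)^n \tag{2}
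$$

sign vectors in $\{-,0,+\}^p$; see [17]. The points with a given sign vector form a relatively open convex set, called a *face* of the arrangement.

**Lemma 5.** Given $p$ hyperplanes, any $n$-simplex $\Sigma$ has a dissection into at most $(2(p+n+1))^n$ simplices whose interiors avoid the hyperplanes.

*Proof.* Add the facet hyperplanes of $\Sigma$, and take the barycentric subdivision of the resulting complex in $\Sigma$. Its simplices correspond to chains $F_0\subset\dots\subset F_n$ of closed faces with $\dim F_l=l$.

For each $l\in[n]$, record a hyperplane $H_l$ containing $F_{l-1}$ but not $F_l$, and the side on which $F_l$ lies. The record determines each $\operatorname{aff}F_l=H_{l+1}\cap\dots\cap H_n$, and so it determines $F_0$. The recorded sides then determine $F_1,\dots,F_n$ in turn. $\square$

## 3 Simple and Hard Cases

### 3.1 Simple case: Balls

**Example 6.** Let the $C_i$ be distinct balls with centers $c_i$ and radii $r_i$. The points at which $i$ minimizes $\|x-c_i\|_2^2-r_i^2$ form a polyhedron $P_i$, a cell of the power diagram [18]. We have $P_i\cap U=P_i\cap\operatorname{int}C_i$. Thus $m$ pieces suffice in every dimension.

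### 3.2 Hard case: Few sets and many hyperplanes

**Proposition 7 (Dependence on the cover).** For $n\ge2$ and any integer $L\ge1$, there are a box $B$ and $2(n-1)$ full-dimensional compact convex sets with the following properties. They have a Boundary Hyperplane Cover of size $O(n^2L)$, and every admissible cover of $B$ has at least $L^{n-1}/2^{3^{n-1}}$ members.

*Proof.* Write points as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Inside $B_0=[0,L+1]^{n-1}\times[-1,nL^2]$, take the sets
$$
z\ge\|y\|_2^2\pm\tfrac15\sin(\pi y_l),\qquad l\in[n-1].
$$
They are convex because $\pi^2/5<2$. Two of their boundaries meet only on $\partial B_0$, or where some $y_l$ or $y_l\pm y_j$ with $l\neq j$ is an integer. This gives the hyperplane cover. In the interior of $B_0$, the set $U$ is given by
$$
z>\varphi(y):=\|y\|_2^2-\tfrac15\max_l|\sin\pi y_l| .
$$
For $y\in[L]^{n-1}$ and a small rational $\eta>0$, let $p_y=(y,\|y\|_2^2-\eta)\in S$.

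**Bad triples.** The *type* of a vector $\delta\ne0$ has $l$-th entry $\operatorname{sign}\delta_l$ if $|\delta_l|=\|\delta\|_\infty$, and $0$ otherwise. Call grid points $y,y',y''$ a *bad triple* if $\delta'=y'-y$ and $\delta''=y''-y$ are nonzero and have opposite types.

For fixed $\alpha,\beta\geq 0$, consider the point $p_y+\eta\alpha(p_{y'}-p_y)+\eta\beta(p_{y''}-p_y)$. As $\eta\to0$, its height above the graph of $\varphi$, divided by $\eta$, tends to
$$
G(\alpha,\beta)=\alpha\|\delta'\|_2^2+\beta\|\delta''\|_2^2+\tfrac\pi5\|\alpha\delta'+\beta\delta''\|_\infty-1 .
$$
Choose $\alpha,\beta>0$ with $G(\alpha,0)=G(0,\beta)=0$. Opposite types make the triangle inequality strict, so $G(\alpha/2,\beta/2)<0$. Slightly larger rational values of $\alpha,\beta$ therefore give
$$
G(\alpha,0)>0,\qquad G(0,\beta)>0,\qquad G(\alpha/2,\beta/2)<0.
$$

For small $\eta$, the convex hull of $p_y,p_{y'},p_{y''}$ thus contains two rational points of $U$ whose midpoint is in $S$. Fix one $\eta$ that works for all bad triples. Scale the instance so that these points, their midpoints and all $p_y$ are integral, and let $B$ contain the scaled $B_0$. Then no admissible set contains the three points of a bad triple.

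**Counting.** Let $Y$ consist of more than $2^{3^{n-1}}$ grid points. Assign to $y\in Y$ the set of types of $y''-y$ for $y''\in Y\setminus\{y\}$. Two points $y\ne y'$ receive the same set. So some $y''-y$ has the type of $y-y'$, and $y,y',y''$ is a bad triple. Each admissible set therefore contains at most $2^{3^{n-1}}$ of the $L^{n-1}$ points $p_y$. $\square$

## 4 Box Minus Disjoint Polytopes

We place a feasible integer point at a multiple of $(f,f^2)$ for each polynomial $f$ in a large family. The removed polytopes force dependencies among the values of the polynomials in any one piece. Fixing one suitably chosen value will always fix a second one. Half the usual number of values then identifies a polynomial within a piece, so every piece is small.

### 4.1 The construction

Fix $n\ge5$. Put $r=\lfloor(n+1)/6\rfloor$ and $k=2r$, so that $3k-1\le n\le3k+4$. Take the tournament of Lemma 2 on $[\nu]$, where $\nu=8^k$. For an integer $L\ge1$, choose

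$$
A=L\nu^k,\qquad E=\nu A^2,\qquad M=4\nu E,\qquad R\ge(\nu A)^4 .
$$

Identify $\mathbb R^n$, through coefficients, with the pairs $(g,u)$ of real univariate polynomials with $\deg g<k$ and $\deg u<n-k$. Let $\mathcal F$ be the set of the $L^k$ polynomials of degree less than $k$ with coefficients in $\{0,\dots,L-1\}$. Their values on $[\nu]$ lie in $\{0,\dots,A-1\}$.

Since $2k-2<n-k$, each $f\in\mathcal F$ gives an integer point
$$
x_f=M\cdot(f,f^2),
$$
which we call a *site*. Its coordinates lie between $0$ and $MkL^2\le4\nu^2A^4<R$. Hence all sites are interior to $B$.

Let $I=[\nu]\times\{0,\dots,A-1\}$. For $(s,a)\in I$, define the affine function
$$
w_{(s,a)}(g,u)=u(s)-2a\,g(s)+Ma^2 .
$$
At a site it has the value

$$
w_{(s,a)}(x_f)=M(f(s)-a)^2. \tag{3}
$$

Call $(s',b)$ a *rival* of $(s,a)$ if $s'\to s$, or if $s'=s$ and $b\ne a$. For $i\in I$, define

$$
C_i=\{x\in B:\ w_i(x)\le E,\ \ w_j(x)\ge2E\text{ for every rival }j\text{ of }i\}. \tag{4}
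$$

**Lemma 8 (Disjointness).** If $x\in C_i$ and $x'\in C_j$ with $i\ne j$, then $|w_l(x)-w_l(x')|\ge E$ for some $l\in\{i,j\}$. In particular, the polytopes are pairwise disjoint. Moreover, none of them contains a site.

*Proof.* One of the two indices is a rival of the other. If $j$ is a rival of $i$, then $w_j(x)\ge2E$ and $w_j(x')\le E$.

For the last claim, let $i=(s,a)$ and $f\in\mathcal F$. Some vertex $s'$ beats $s$. Then $j=(s',f(s'))$ is a rival of $i$ with $w_j(x_f)=0$, so $x_f\notin C_i$. $\square$

### 4.2 Sites in an admissible set

A nonempty set $\mathcal G\subseteq\mathcal F$ *fixes* a vertex $s$ if all its members have the same value at $s$. It *hits* $(s,a)$ if it fixes $s$ with value $a$ and fixes no vertex that beats $s$.

**Lemma 9 (Averaging).** If $\mathcal G$ hits $i$, then $\operatorname{conv}\{x_f:f\in\mathcal G\}$ contains a point of $(\operatorname{int}C_i)\cap4E\mathbb Z^n$.

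*Proof.* Let $i=(s,a)$ and pick $f_1\in\mathcal G$. For each $s'\to s$, pick a member of $\mathcal G$ that differs from $f_1$ at $s'$. Repeat $f_1$ as needed to obtain a list $f_1,\dots,f_\nu$, and put
$$
y=\frac1\nu\sum_{l=1}^\nu x_{f_l}=4E\sum_{l=1}^\nu(f_l,f_l^2).
$$
By (3),
$$
w_{(s',b)}(y)=4E\sum_{l=1}^\nu(f_l(s')-b)^2 .
$$
This is zero for $(s',b)=i$. For a rival of $i$, at least one of the integers $f_l(s')-b$ is nonzero, so the value is at least $4E$. As $y\in\operatorname{int}B$, all inequalities in (4) hold strictly at $y$. $\square$

For an admissible set $Q$, let $\mathcal F_Q=\{f\in\mathcal F:x_f\in Q\}$.

**Lemma 10.** At most one index in $I$ is hit by some subset of $\mathcal F_Q$.

*Proof.* Suppose that distinct indices $i,j$ are hit. Let $y\in\operatorname{int}C_i$ and $y'\in\operatorname{int}C_j$ be the points from Lemma 9. Both lie in $Q$ by convexity. Sites are integer points of $S$, so $y$ violates condition (i) of Definition 1.

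Now consider the integer points
$$
z_l=y+\frac l{4E}(y'-y),\qquad l=0,\dots,4E.
$$
On the convex hull of the sites, every function $w_{(s,a)}$ takes values in $[0,M(A-1)^2]$. Between consecutive points $z_l$, it therefore changes by at most $\nu(A-1)^2<E$.

By Lemma 8, consecutive points cannot lie in different polytopes. Since $z_0\in C_i$ and $z_{4E}\in C_j$, some $z_l$ lies in no polytope. That point violates condition (ii). $\square$

**Lemma 11 (Admissible sets are small).** Every admissible set $Q$ satisfies $|\mathcal F_Q|\le A^r$.

*Proof.* By Lemma 10, there is a vertex $s^*$ such that no subset of $\mathcal F_Q$ hits an index $(s,a)$ with $s\ne s^*$. We show, for $l=0,\dots,r$, that $\mathcal F_Q$ can be partitioned into at most $A^l$ classes, each fixing at least $2l$ vertices. The case $l=0$ is trivial.

Let $l<r$, and let $\mathcal G$ be a class that fixes a set $Z$ of $2l$ vertices. Since $|Z\cup\{s^*\}|\le k-1$, some vertex $s$ beats all of $Z\cup\{s^*\}$. In particular, $s\notin Z$ and $s\ne s^*$.

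Split $\mathcal G$ into at most $A$ nonempty parts according to the value $a$ at $s$. Such a part does not hit $(s,a)$, so it fixes some vertex $s'\to s$. Because $s$ beats all of $Z$, we have $s'\notin Z$. The part thus fixes the $2l+2$ distinct vertices of $Z\cup\{s,s'\}$, which completes the induction.

For $l=r$, the members of a class agree at $k$ points and have degree less than $k$. Each class is therefore a singleton. $\square$

### 4.3 The lower bound

**Theorem 12 (Lower bound with an empty cover).** Let $n\ge5$, $m\ge1$ and $B=[-m^4,m^4]^n$. There is a family of at most $m$ pairwise disjoint full-dimensional polytopes in $B$ for which every admissible cover of $B$ has at least
$$
\left(\frac{m}{4^{n^2}}\right)^{\lfloor(n+1)/6\rfloor}
$$
members. Each polytope is given by at most $m+2n$ inequalities, with integer data of absolute value at most $m^4$. The empty set is a Boundary Hyperplane Cover of the family.

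*Proof.* From $k\le(n+1)/3$ and $n\ge5$, we get
$$
2\nu^{2k+1}=2^{6k^2+3k+1}\le4^{n^2}.
$$
If $m<\nu^{k+1}$, the claimed bound is less than one, and the single polytope $B$ will do.

Otherwise take $L=\lfloor m/\nu^{k+1}\rfloor$ and $R=m^4$, so that $|I|=\nu A\le m$. Discard the polytopes in (4) that have empty interior, which does not change $U$. The data are bounded by
$$
\max\{\nu^{2k+3},\,2A\nu^{k-1},\,MA^2,\,R\}\le m^4 .
$$
The boundaries are disjoint by Lemma 8, so no covering hyperplane is needed.

An admissible cover must contain all $L^{2r}$ sites. By Lemma 11, its size is at least
$$
\frac{L^{2r}}{A^r}=\left(\frac L{\nu^k}\right)^r\ge\left(\frac m{2\nu^{2k+1}}\right)^r\ge\left(\frac m{4^{n^2}}\right)^r. \qquad\square
$$

**Remark 13 (Partitions and decision trees).** A convex set that meets the interior of at most one of these polytopes is admissible. The bound therefore applies to every convex partition that isolates them, including binary space partitions. It also applies to the leaves of a ternary linear decision tree that names the polytope containing a query point. Such a tree has depth at least $\lfloor(n+1)/6\rfloor\log_3m-O(n^3)$.

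## 5 Smaller Decompositions

### 5.1 Disjoint sets

Let $n\ge2$, and let $U_i$, $i\in I$, be a finite family of pairwise disjoint nonempty open convex sets. For $i\ne j$, choose nonconstant affine functions $h_{ij}=-h_{ji}$ with $h_{ij}>0$ on $U_i$.

We say that $i$ *beats* $j$ on a set $X$ if $h_{ij}\ge0$ on $X$. In that case $X$ misses $U_j$. A set $D$ of indices *dominates* a set $N$ on $X$ if every $j\in N\setminus D$ is beaten on $X$ by some $i\in D$.

The exponent $2n$ in [1] comes from using a hyperplane for every pair. We mostly use the $h_{ij}$ with $i$ in a small dominating set. Fix an integer $\lambda\ge5$, and put $q=2^\lambda$ and $\ell=3\lambda\le q/2$.

**Lemma 14 (Small families).** Let $N\subseteq I$ with $|N|\le q$. Every $n$-simplex $\Sigma$ has a dissection into at most $\Lambda$ simplices, on each of which some $D\subseteq N$ with $|D|\le\ell$ dominates $N$. Here
$$
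\log\Lambda=n\lambda+O(\lambda^2+n\log(n\lambda)).
$$

*Proof.* Call $x$ *generic* if no $h_{ij}$ vanishes at $x$. For generic $x$ and $i\in J\subseteq N$, let
$$
\Gamma(i,J,x)=\{i\}\cup\{j\in J\setminus\{i\}:h_{ij}(x)>0\}.
$$
For fixed nonempty $J$, there are at most $q(2q+1)^n$ such sets by (2).

Draw $b$ independent uniform entries from $J$. By Hoeffding's inequality, a given subset of size less than $|J|/4$ contains at least half of the entries with probability at most $e^{-b/8}$. For a suitable $b=O(n\lambda)$, we can therefore fix a list $W_J$ of $b$ entries with the following property: every $\Gamma(i,J,x)$ containing at least half of the entries has size at least $|J|/4$.

**Selection rule.** Given a generic $x$, start with $J_0=N$. While $J_{l-1}\ne\emptyset$, let $i_l$ be the first entry of $W_{J_{l-1}}$ for which $\Gamma(i_l,J_{l-1},x)$ contains at least half of that list. Such an entry exists by averaging, since any two entries are equal or one beats the other. Put

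$$
J_l=J_{l-1}\setminus\Gamma(i_l,J_{l-1},x). \tag{5}
$$

Each step removes at least a quarter of the remaining indices. Since $(3/4)^\ell q<1$, the resulting sequence $\tau(x)=(i_1,i_2,\dots)$ has length at most $\ell$.

**Dissection.** Fix a sequence $\tau$ in $N$ of length at most $\ell$, and let $D$ be its set of entries. Apply Lemma 5 to $\Sigma$ and the at most $\ell q$ hyperplanes $h_{ij}=0$ with $i\in D$ and $j\in N\setminus\{i\}$.

In the interior of each resulting simplex, the sets $J_l$ obtained by following $\tau$ in (5) do not depend on $x$. Discard the simplex if $i_l\notin J_{l-1}$ at some step. Otherwise apply Lemma 5 to it again, using the at most $\ell b^2$ hyperplanes that compare two entries of the same list $W_{J_{l-1}}$.

In the interior of each smaller simplex, all signs needed to check whether $\tau(x)=\tau$ are constant. So this equality holds either at all its generic interior points or at none. Keep the simplex in the first case. Then $D$ dominates $N$ on it.

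Do this for every $\tau$. The kept simplices have disjoint interiors, because each generic point has only one sequence. They cover a dense subset of $\Sigma$, and hence all of $\Sigma$. Their number is at most
$$
\Lambda=(q+1)^\ell\,\big(2(\ell q+n+1)\big)^n\big(2(\ell b^2+n+1)\big)^n. \qquad\square
$$

**Lemma 15 (Sampling).** There is an absolute constant $c_0$ such that the following holds with $\beta=c_0n^2\lambda^2$. If $|I|\ge q$, there is a set $N\subseteq I$ with $|N|\le q$ and this property: whenever some $D\subseteq N$ with $|D|\le\ell$ dominates $N$ on a simplex $\Delta$, at most $2\beta|I|/q$ of the sets $U_i$ meet $\Delta$.

*Proof.* Let $X(D,\Delta)$ consist of the indices in $I\setminus D$ that no member of $D$ beats on $\Delta$. Membership of $j$ is determined by the signs of the $h_{ij}$, $i\in D$, at the $n+1$ vertices of $\Delta$. For fixed $D$, the bound (2) shows that these sets have at most $(4\ell q+1)^{n(n+1)}$ intersections with any set of at most $2q$ indices.

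Let $N$ be the set of values of $q$ independent uniform draws from $I$. Fix at most $\ell$ positions, and condition on their set of values $D$. Apply Lemma 3 with $\varepsilon=\beta/q$ to the remaining draws, of which there are at least $q/2$.

Summing over the choices of positions, the probability that $N$ avoids some $X(D,\Delta)$ of size more than $\beta|I|/q$, with $D\subseteq N$ and $|D|\le\ell$, is at most
$$
(q+1)^\ell\cdot2(4\ell q+1)^{n(n+1)}\,2^{-\beta/4}.
$$
This is less than one for large $c_0$. Fix an outcome for which the event does not occur.

If $D$ dominates $N$ on $\Delta$, then $N$ avoids $X(D,\Delta)$. Every $U_j$ meeting $\Delta$ has $j\in D\cup X(D,\Delta)$. There are at most $\ell+\beta|I|/q\le2\beta|I|/q$ such indices. $\square$

**Proposition 16 (Isolating disjoint sets).** There is an absolute constant $c$ with the following property. Given $m\geq 1$ pairwise disjoint open convex sets in $\mathbb R^n$, $n\ge2$, every $n$-simplex has a dissection into $O_n(m^{n+c\sqrt{n\log n}})$ simplices that each meet at most one of the sets.

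*Proof.* Take $\lambda=\lceil c_1\sqrt{n\log n}\rceil$ and $\rho=q/(2\beta)$. For a large absolute constant $c_1$, we have $\log\rho\ge\lambda/2$. Also $\log\rho=\lambda-O(\log n)$, so
$$
\log\Lambda\le n\log\rho+O(n\log n).
$$

Let $T(m)$ be the worst-case number of simplices needed for at most $m$ sets. Applying Lemma 5 to all $h_{ij}$ gives $T(q)=O_n(1)$.

For more than $q$ sets, apply Lemma 14 to the sample from Lemma 15. Then recurse in each simplex with the sets that meet it. This gives $T(m)\le\max\{T(q),\Lambda\,T(\lfloor m/\rho\rfloor)\}$. Hence $T(m)=O_n(m^{\log\Lambda/\log\rho})$, and the exponent is at most $n+O(n\log n)/\lambda$. $\square$

### 5.2 General Boundary Hyperplane Covers

We now follow the cell-by-cell reduction of [1], but on relatively open faces. The reason is that taking closures can destroy convexity. For the halfplanes $x_2\ge\pm x_1$ with the cover $\{x_2=0\}$, the set $U$ meets the closed upper cell in everything except the origin.

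**Lemma 17.** Let $C_1,\dots,C_m$ be full-dimensional closed convex sets, and let $F$ be a face of the arrangement of a Boundary Hyperplane Cover. Then every connected component of $F\cap U$ is convex.

*Proof.* The sets $U_i=F\cap\operatorname{int}C_i$ are convex and open in $\operatorname{aff}F$. After renumbering, a component is a union $U_1\cup\dots\cup U_p$ of nonempty sets in which each $U_l$ with $l>1$ meets an earlier one. Let $P$ be a closed full-dimensional cell containing $F$. We prove by induction that
$$
D_l=P\cap(C_1\cup\dots\cup C_l)\quad\text{and}\quad V_l=U_1\cup\dots\cup U_l
$$
are convex. This is clear for $l=1$.

For $l>1$, take $y\in V_{l-1}\cap U_l$. Points of $\operatorname{int}P$ near $y$ are interior to both $D_{l-1}$ and $P\cap C_l$. A common boundary point of these two sets in $\operatorname{int}P$ would lie in $\partial C_i\cap\partial C_l$ for some $i<l$, which the cover excludes. By Lemma 4, $D_l$ is convex.

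Let $z\in\operatorname{conv}V_l$ with $z\ne y$. This convex hull is open in $\operatorname{aff}F$ and lies in $F\cap D_l$. So $z$ lies strictly between $y$ and some $z'\in F\cap D_l$.

For $i\le l$ we have $U_i\ne\emptyset$, and therefore $F\cap C_i\subseteq\operatorname{cl}U_i$. Thus $z'$ lies in the closure of $V_{l-1}$ or of $U_l$. Both sets are convex, are relatively open, and contain $y$. One of them therefore contains $z$, so $V_l$ is convex. $\square$

**Theorem 18 (Smaller decomposition given a cover).** Let $n\ge2$. Let $C_1,\dots,C_m\subseteq\mathbb R^n$ be full-dimensional closed convex sets with a Boundary Hyperplane Cover of size $d\ge0$. Every box $B$ is a union of
$$
O_n\big((d+1)^n\,m^{\,n+c\sqrt{n\log n}}\big)
$$
convex sets $Q$ with pairwise disjoint interiors, such that each $Q\cap U$ is convex. Each $Q$ is described by finitely many weak or strict linear inequalities. The integer hulls of these sets form a convex/concave polyhedral subdivision of $B\setminus U$.

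*Proof.* By (2), the arrangement has at most $(2d+1)^n$ faces. For a face $F$, Lemma 17 splits $F\cap U$ into at most $m$ disjoint convex sets that are open in $\operatorname{aff}F$. Add to each the linear space orthogonal to $\operatorname{aff}F$. This yields disjoint open convex sets in $\mathbb R^n$.

Apply Proposition 16 to these sets and a simplex containing $B$. For each resulting simplex $\Delta$, take $Q=\Delta\cap F\cap B$. This set meets at most one component of $F\cap U$, so $Q\cap U$ is convex. Over all faces, these pieces cover $B$ and have disjoint interiors.

Finally, $\operatorname{conv}(Q\cap\mathbb Z^n)$ is a rational polytope inside $Q$. Its intersection with $U$ is therefore convex as well. $\square$

## 6 Conclusions and Future Work

In fixed dimension $n\ge5$, any general bound $O_n((d+1)^am^b)$ on the size of admissible covers must have $a\ge n-1$ and $b\ge\lfloor(n+1)/6\rfloor$. The values $a=n$ and $b=n+O(\sqrt{n\log n})$ are attainable. Both exponents in the bound of Hildebrand and Göß thus have the right order, and restricting the covering hyperplanes alone cannot remove the dimension from the exponent.

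Three questions remain. The leading constant in the best exponent of $m$ lies between $1/6$ and $1$, and we do not know its value. We also do not know whether disjoint ellipsoids behave like balls or like the polytopes of Theorem 12. Finally, we have not analyzed the cost of computing the decomposition of Theorem 18 from separation oracles.
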